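# Accuracy Limits of Sparse Preconditioners for Gradient-Enhanced Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance matrix of a gradient-enhanced Gaussian process must be stabilized before it is factorized. Marchildon and Zingg keep its condition number below a threshold $\kappa$ with a diagonal preconditioner and a nugget. This paper studies how much accuracy can be gained with a sparse preconditioner, an arbitrary positive semidefinite regularizer, and arbitrary evaluation points in a box. The dimension $d$ and the hyperparameters are fixed, the prior is correctly specified, and arithmetic is exact.

Suppose that each row of the preconditioner combines values and gradients from at most $p$ points, and let $r=2p-1$. For the Gaussian kernel, the smallest mean squared error is $(\kappa\,r!)^{-1+o(1)}$ whenever $\kappa\ge 2^r$. For $d\ge2$ the base $2$ cannot be lowered. The diagonal method attains $\kappa^{-1+o(1)}$, and reaching $\kappa^{-1-\delta}$ takes $(\delta/2+o(1))\log\kappa/\log\log\kappa$ points per row. For a Matérn kernel of smoothness $\nu>1$, the smallest error is of order $\kappa^{-2\nu/(2\nu+d-2r)}$, provided that $r<\nu+d/2$. If the budget is instead $s$ nonzero entries per row, this Matérn rate holds with $r=\max(s,2s-3)$. For $s\ge3$ it is attained with rows built from Gauss quadrature.

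## 1 Introduction

When a function is expensive to evaluate, it is often replaced by a surrogate built from a limited amount of data. A Gaussian process (GP) supplies such a surrogate together with an estimate of its error, and it can use gradients as well as values. The price is a linear system whose conditioning deteriorates as the surrogate improves.

Earlier remedies for gradient-enhanced GPs discard data [4] or rescale the parameter space [2]. Marchildon and Zingg [1] scale the kernel matrix to have unit diagonal and then add a nugget. For the Gaussian kernel and $n_x$ points, they prove that a nugget of size $O(n_x\sqrt d/\kappa)$ keeps the condition number below $\kappa$. Their later work selects the nugget from the row sums of the matrix [3]. These results leave open how much accuracy the bound on the condition number costs, and whether a better preconditioner could recover it.

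Without preconditioning, the conflict between accuracy and stability is well understood. Schaback [5] related the prediction error to the smallest eigenvalue of the kernel matrix. Lower bounds on the condition number have recently been given for the Gaussian kernel [7] and for finitely smooth kernels [8]. These bounds do not survive a change of basis, since a dense preconditioner can turn any positive definite matrix into the identity. The basis-independent principle in [6] concerns norms of Lagrange functions rather than the matrix that is factorized.

Several preconditioners do remove ill-conditioning. Dense changes of basis are available for the Gaussian kernel [11]. For certain finitely smooth processes, bounded condition numbers are obtained with difference filters [9] or multilevel bases [10]. The filters of Stein, Chen, and Anitescu [9] are the closest precursor of the Matérn construction below. These works do not identify the best accuracy for a prescribed sparsity and condition number.

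This paper gives lower bounds for that problem, together with matching constructions. Assume fixed hyperparameters, a correct prior, and exact arithmetic, and let each row use the data at $p$ points, with $r=2p-1$.

- For the Gaussian kernel and $\kappa\ge2^r$, the optimal mean squared error is $(\kappa\,r!)^{-1+o(1)}$. On fine grids, the method of [1] is therefore optimal up to a factor $\kappa^{o(1)}$ among all preconditioners with bounded $p$.
- For $d\ge2$ this formula fails when $\kappa\le 2^{(1-\epsilon)r}$ and $r\to\infty$. The obstruction is that real stencils detect harmonic polynomials poorly.
- For Matérn kernels with $\nu>1$ and $r<\nu+d/2$, the optimal error is determined up to constant factors. In this range each additional point per row improves the exponent of $\kappa$.

Sections 2 and 3 give the notation and the class of methods. Sections 4 and 5 bound the error for the Gaussian and Matérn kernels, respectively. The resulting theorems are collected in Section 6, and Section 7 concludes. The longer proofs are in Appendix A.

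## 2 Notation

Matrices are set in sans-serif capitals, and operators on function spaces in italic capitals. The spectral condition number is $\operatorname{cond}$, and $\kappa$ is its allowed maximum. Logarithms are natural unless a base is shown. The space of polynomials of total degree at most $m$ is $\mathcal P_m$. The homogeneous part of degree $j$ of a power series $g$ is $g_j$, and $g_{\le m}$, $g_{>m}$ have the corresponding meanings.

The positive constants $c$ and $C$ may change from line to line. They depend only on the dimension, the domain, and the kernel. For Matérn kernels they may also depend on $r$.

## 3 Gaussian process

### 3.1 Kernels

The length scales are fixed and absorbed into the coordinates. The domain $\Omega\subset\mathbb R^d$ is a closed box with nonempty interior. It is centred at the origin and lies in the ball of radius $R\ge1$. The prior has mean zero and variance one.

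The Gaussian kernel is $k(x,y)=e^{-|x-y|^2/2}$. The Matérn kernel of smoothness $\nu>1$ is
$$
k(x,y)=\int e^{i\omega\cdot(x-y)}\hat k(\omega)\,d\omega,\qquad \hat k(\omega)\propto(a^2+|\omega|^2)^{-\tau},\qquad \tau=\nu+\tfrac d2,
$$
with $a>0$. The reproducing kernel Hilbert space is $\mathcal H$, its norm is $\|\cdot\|$, and $k_x=k(\cdot,x)$. In the Matérn case $\mathcal H=H^\tau(\mathbb R^d)$, with an equivalent norm [17].

### 3.2 Preconditioned covariance matrix

Let $f_\nabla$ hold the values and partial derivatives of $f$ at $n_x$ points. Its covariance matrix is $\mathsf K_\nabla$, and its covariance with $f(x)$ is $k_\nabla(x)$.

**Definition 1.** A *scheme* consists of finitely many points in $\Omega$, a real matrix $\mathsf F$ with $n_x(d+1)$ columns and any number of rows, and a positive semidefinite matrix $\mathsf N$, such that
$$
\mathsf S=\mathsf F\mathsf K_\nabla\mathsf F^\top+\mathsf N
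$$
is positive definite. These are chosen independently of $f$. The mean and variance of the surrogate are
$$
\mu(x)=k_\nabla(x)^\top\mathsf F^\top\mathsf S^{-1}\mathsf Ff_\nabla,\qquad
\sigma^2(x)=1-k_\nabla(x)^\top\mathsf F^\top\mathsf S^{-1}\mathsf Fk_\nabla(x).
$$

The method of [1] has diagonal $\mathsf F$ and $\mathsf N=\eta\mathsf I$. Each row of $\mathsf F$ is regarded as a linear functional of $f$. We consider three classes of rows and assign an *order* $r$ to each.

| Class | Each row may use | Order $r$ |
|---|---|---|
| $\mathcal V_p$ | values at $p$ points | $p-1$ |
| $\mathcal G_p$ | values and gradients at $p$ points | $2p-1$ |
| $\mathcal E_s$ | any $s$ entries of $f_\nabla$ | $\max(s,2s-3)$ |

For $f$ drawn from the prior and observed without noise, set
$$
\operatorname{err}=\int_\Omega\mathbb E\,(f(x)-\mu(x))^2\,dx,\qquad \operatorname{var}=\int_\Omega\sigma^2(x)\,dx .
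$$
For a given class, $E(\kappa)$ is the infimum of $\operatorname{err}$ over all schemes with $\operatorname{cond}(\mathsf S)\le\kappa$.

### 3.3 Evaluating the error

Define $Tf=\mathsf Ff_\nabla$ on $\mathcal H$, and let $J:\mathcal H\to L^2(\Omega)$ be restriction. Then $\mathsf S=TT^*+\mathsf N$, and $A=T^*\mathsf S^{-1}T$ satisfies $0\preceq A\preceq I$. Completing the square gives
$$
\sigma^2(x)=\min_w\big(\|k_x-T^*w\|^2+w^\top\mathsf Nw\big). \tag{1}
$$
At the minimizer, the first term is the mean squared error of $\mu(x)$. Hence
$$
\operatorname{err}=\int_\Omega\|(I-A)k_x\|^2dx=\|J(I-A)\|_{\rm HS}^2\le\operatorname{var}. \tag{2}
$$
All lower bounds are proved for $\operatorname{err}$, and all upper bounds for $\operatorname{var}$. Two standard special cases of (1) are
$$
\sigma(x)=
\begin{cases}
\sup\{|f(x)|:\|f\|\le1,\ Tf=0\}, & \mathsf N=0,\\
\sup\{|f(x)|:\|f\|^2+\|Tf\|^2/\eta\le1\}, & \mathsf N=\eta\mathsf I.
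\end{cases}\tag{3}
$$

Replacing $(\mathsf F,\mathsf N)$ by $(t\mathsf F,t^2\mathsf N)$ leaves the surrogate unchanged. In the lower bounds we therefore normalize $\lambda_{\max}(\mathsf S)=1$. The condition $\operatorname{cond}(\mathsf S)\le\kappa$ then implies
$$
\|T\|\le1,\qquad \langle f,Af\rangle\le\kappa\|Tf\|^2. \tag{4}
$$

For fixed $\mathsf N$, both $\operatorname{cond}(\mathsf S)$ and $\operatorname{var}$ are continuous in $T$ wherever $\mathsf S$ is invertible. A construction may thus use rows that are norm limits of admissible rows, with an arbitrarily small loss in these two quantities.

## 4 Bounding the error for the Gaussian kernel

Throughout this section the class is $\mathcal V_p$ or $\mathcal G_p$.

### 4.1 Polynomial estimates

The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ [12]. We identify $f=e^{-|x|^2/2}g$ with $g=\sum c_\alpha x^\alpha$, so that $\|g\|^2=\sum\alpha!\,|c_\alpha|^2$. This norm is rotation invariant. By the product rule, the identification does not change either class of rows.

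Cauchy–Schwarz gives $|g_j(x)|\le|x|^j\|g\|/\sqrt{j!}$. Summing over $j>m$ yields
$$
\sup_\Omega|g_{>m}|\le C^{m+1}\|g\|/\sqrt{m!}. \tag{5}
$$
Let $|g|_1=\sum|c_\alpha|$. For $g\in\mathcal P_m$ we have $\|g\|\le\sqrt{m!}\,|g|_1$, and
$$
|g|_1,\quad \sup_\Omega|g|,\quad\text{and}\quad \|Jg\|\quad\text{agree up to factors }C^{m+1}. \tag{6}
$$
This follows by expanding in tensor Legendre polynomials, whose monomial coefficients grow at most exponentially with the degree. It holds for any fixed box, including an interval. For homogeneous $g$, the supremum may be taken over the unit sphere.

### 4.2 Lower bounds

The first lemma shows that a single polynomial missed by the rows forces an error.

**Lemma 1.** Assume (4), and let $m\ge m_0(d,\Omega)$. If a homogeneous polynomial $y$ of degree $m$ has $\|y\|=1$ and $\kappa\|Ty\|^2\le\frac12$, then $\operatorname{err}\ge C^{-m}/m!$.

*Proof.* Let $g=(I-A)y$. Then $\|g\|\le1$ and $\langle g,y\rangle\ge\frac12$. By (5) and (6),
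$$
\tfrac12\le\|g_m\|\le\sqrt{m!}\,|g_{\le2m}|_1\le C^m\sqrt{m!}\,\Big(\|Jg\|+\frac{C^m}{\sqrt{(2m)!}}\Big).
$$
Since $(2m)!\ge(m!)^2$, the second term contributes at most $\frac14$ for large $m$. Finally, $\operatorname{err}\ge\|Jg\|^2$ by (2). ∎

**Proposition 1.** As $\kappa\,r!\to\infty$, we have $E(\kappa)\ge(\kappa\,r!)^{-1-o(1)}$.

*Proof.* A row $\ell$ cannot distinguish $x_1^m$ from its interpolant at the first coordinates of the points used by $\ell$. The nodes are simple for $\mathcal V_p$ and double for $\mathcal G_p$, so the interpolant has degree at most $r$.

In its Newton form, the $j$th divided difference is at most $\binom mjR^{m-j}$ in absolute value. The $j$th Newton polynomial has $|\cdot|_1\le(1+R)^j$. Therefore
$$
|\ell(x_1^m)|\le(1+2R)^m\max_{j\le r}|\ell(x_1^j)|.
$$
Square this inequality and sum over the rows. Since $\|T\|\le1$ and $\|x_1^j\|^2=j!$,
$$
\|Tx_1^m\|^2\le(1+2R)^{2m}\sum_{j\le r}j!\le2(1+2R)^{2m}\,r!.
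$$
Take the least $m\ge m_0$ with $m!\ge4(1+2R)^{2m}\kappa\,r!$. Lemma 1 applies to $y=x_1^m/\sqrt{m!}$. Minimality gives $m!\le C^m\kappa\,r!$, and hence $m=o(\log(\kappa\,r!))$. Thus $\operatorname{err}\ge C^{-m}/(\kappa\,r!)=(\kappa\,r!)^{-1-o(1)}$. ∎

A second obstruction appears when $d\ge2$. Let $\operatorname{Ent}(t)=-t\log t-(1-t)\log(1-t)$, and define
$$
B(\theta)=\theta\big(\log2-\operatorname{Ent}(1/\theta-1)\big),\qquad \tfrac23<\theta<1 .
$$
This function is positive and tends to $\log2$ as $\theta\to1$.

**Lemma 2.** Fix $\theta\in(\frac23,1)$. Let $m=\lceil\theta n\rceil$ and $z=x_1+ix_2$. Given $n$ distinct points in the disc of radius $R+1$ in $\mathbb R^2$, there is a complex polynomial $q(x_1,x_2)$ of degree at most $m$ that equals $z^m$ at these points and satisfies
$$
\|q\|^2\le e^{-(B(\theta)-o(1))n}\|z^m\|^2.
$$
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in the points.

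*Proof.* See Section A.1. ∎

**Proposition 2.** Let $d\ge2$, and fix $\theta\in(\frac23,1)$ and $\beta<B(\theta)$. If $r\to\infty$ and $\kappa\le e^{\beta r}$, then $E(\kappa)\ge(r!)^{-\theta-o(1)}$.

*Proof.* Apply Lemma 2 with $n=r+1$. Let $\mathcal Q$ be the space of real polynomials in $x_1,x_2$ of degree at most $m$, and put $y=\operatorname{Re}z^m/\|\operatorname{Re}z^m\|$. Note that $\|\operatorname{Re}z^m\|^2=\frac12\|z^m\|^2$.

If $\ell$ combines values at $n$ points of the disc, then $\ell(\operatorname{Re}z^m)=\ell(\operatorname{Re}q)$. Hence
$$
|\ell(y)|^2\le2e^{-(B(\theta)-o(1))n}\,\|\ell|_{\mathcal Q}\|^2.
$$
At each of its points, a row of $\mathcal G_p$ uses one value and one directional derivative. On $\mathcal Q$ it is therefore a limit of combinations of $2p=n$ values, and the inequality holds for it too.

By (4), the sum of $\|\ell|_{\mathcal Q}\|^2$ over all rows is at most $\dim\mathcal Q\le(m+1)^2$. Thus $\kappa\|Ty\|^2\to0$. Lemma 1 gives $\operatorname{err}\ge C^{-m}/m!=(r!)^{-\theta-o(1)}$. ∎

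### 4.3 Baseline method: diagonal preconditioner with a nugget

**Proposition 3.** On a sufficiently fine uniform grid, the method of [1] has $\operatorname{var}\le\kappa^{-1+o(1)}$ as $\kappa\to\infty$.

*Proof.* In the scaled coordinates, that method has $\mathsf F=\mathsf I$ and $\eta\le Cn_x/\kappa$. The unit ball of $\mathcal H$ is bounded and equicontinuous on $\Omega$, so Riemann sums converge uniformly over it. On a fine grid, every function admitted in (3) therefore has $\|Jg\|^2\le C/\kappa$. By (5) and (6),
$$
\sup_\Omega|g|\le C^{m+1}\big(\kappa^{-1/2}+(m!)^{-1/2}\big).
$$
Choose the least $m$ with $m!\ge\kappa$. Then $C^m=\kappa^{o(1)}$. ∎

### 4.4 Sparse preconditioners

**Proposition 4.** For each integer $m\ge0$ there is a scheme with $\mathsf N=0$, $\operatorname{var}\le C^{m+1}/m!$, and
$$
\operatorname{cond}(\mathsf S)\le
\begin{cases}
2(m+1)^{4d+1}\,2^m,& m\le r,\\
C^{m+1}\,m!/r!,& m\ge r.
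\end{cases}
$$

*Proof.* See Section A.2. ∎

The next construction makes the condition number arbitrarily close to one. It places the points of each row on an ellipse, adapting the idea of differentiation by contour integrals [13].

**Proposition 5.** For every $\kappa>1$ there is a scheme with $\operatorname{cond}(\mathsf S)\le\kappa$ and $\operatorname{var}\le C^{r+1}/\sqrt{r!}$.

*Proof.* Let $m=\lfloor r/2\rfloor$. For a standard complex Gaussian vector $\zeta\in\mathbb C^d$ we have $\mathbb E\,\zeta^\alpha\bar\zeta^{\alpha'}=\alpha!\,\delta_{\alpha\alpha'}$. Consequently,
$$
\|g_j\|^2=\mathbb E|g_j(\zeta)|^2. \tag{7}
$$
In finite dimensions, the mean of a random vector lies in the convex hull of its range. The quadratic form (7) is therefore a finite sum $\sum_lw_l|g_j(\zeta_l)|^2$ with $w_l\ge0$.

Let $T_0$ have the rows $\sqrt{w_l}\operatorname{Re}g_j(\zeta_l)$ and $\sqrt{w_l}\operatorname{Im}g_j(\zeta_l)$, for all $j\le m$. Then $T_0^*T_0$ is the orthogonal projector onto $\mathcal P_m$, so $T_0T_0^*$ is also a projector. With $\mathsf N=\mathsf I-T_0T_0^*$ we obtain $\mathsf S=\mathsf I$ and $A=T_0^*T_0$. By (5), $\operatorname{var}\le C^{m+1}/m!\le C^{r+1}/\sqrt{r!}$.

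It remains to show that these rows are limits of admissible rows. Fix $\zeta$ and $j\le m$, and write
$$
\varphi(t)=g\big(\epsilon(\zeta e^{it}+\bar\zeta e^{-it})\big)=\sum_l\epsilon^l\varphi_l(t).
$$
The argument of $g$ is real and lies in $\Omega$ for small $\epsilon$. Each $\varphi_l$ is a trigonometric polynomial of degree at most $l$, and its coefficient of $e^{ilt}$ is $g_l(\zeta)$.

A nonzero trigonometric polynomial of degree at most $j$ has at most $2j$ zeros per period, counted with multiplicity. Its coefficient of $e^{ijt}$ is thus a fixed combination $L$ of $2j+1\le r+1$ data. These can be values at no more than $p$ angles for $\mathcal V_p$, or values and first derivatives at no more than $p$ angles for $\mathcal G_p$. Since $\sup|\varphi_l|\le(2|\zeta|)^l\|g\|/\sqrt{l!}$ and $\sup|\varphi_l'|\le l\sup|\varphi_l|$,
$$
\epsilon^{-j}L\varphi=g_j(\zeta)+O(\epsilon)\|g\|.
$$
The real and imaginary parts of the left side are admissible rows. ∎

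## 5 Bounding the error for Matérn kernels

All three classes are considered here, with $r<\tau$. The next lemma explains the orders assigned in Section 3.2. Its proof for $\mathcal E_s$ uses a count of sign changes familiar from Birkhoff interpolation [14].

**Lemma 3.** For a row $\ell$ in a class of order $r$, a unit vector $u$, and a smooth function $\varphi$,
$$
|\ell(\varphi(u\cdot x))|\le C\|\varphi\|_{C^r[-R,R]}\sum_{j=0}^r|\ell((u\cdot x)^j)|.
$$

*Proof.* For $\mathcal V_p$ and $\mathcal G_p$, replace $\varphi$ by its interpolant at the projected points. This has degree at most $r$, and its Newton form bounds its coefficients by $C\|\varphi\|_{C^r}$.

For $\mathcal E_s$, the row uses $\varphi$ at nodes $t_1<\dots<t_a$ and $\varphi'$ at $b$ nodes $t_l'$, where $a+b\le s$. Write
$$
\ell(\varphi(u\cdot x))=\ell(1)\varphi(t_1)+L(\varphi'),\qquad
L(\psi)=\int\psi w\,dt+\sum_l\beta_l\psi(t_l').
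$$
Here $w$ is constant on each $(t_i,t_{i+1})$ and vanishes outside $[t_1,t_a]$. The first term is absent if $a=0$. Taking $\varphi=t^{j+1}$ bounds $|L(t^j)|$ by $C$ times the sum in the lemma, for every $j<r$.

If $a\le1$, then $w=0$. Replace $\varphi'$ by its interpolant at the $b$ nodes, which has degree less than $s\le r$.

If $a\ge2$, choose a monic polynomial $q$ as follows. It has a double zero at each $t_l'$, and simple factors at some of $t_2,\dots,t_{a-1}$, selected so that $qw$ does not change sign. Its degree satisfies $n\le a-2+2b\le2s-4<r$. Let $\pi$, of degree less than $n$, interpolate $\varphi'$ at the zeros of $q$. Then $|\varphi'-\pi|\le|q|\,\|\varphi^{(n+1)}\|_\infty/n!$, so
$$
|L(\varphi'-\pi)|\le C\|\varphi\|_{C^r}\int|qw|\,dt=C\|\varphi\|_{C^r}|L(q)|.
$$
The coefficients of $q$ are bounded by $C$, and those of $\pi$ by $C\|\varphi\|_{C^r}$. The bounds on $L(t^j)$ complete the proof. ∎

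**Proposition 6.** For $\kappa\ge2$, we have $E(\kappa)\ge c\,\kappa^{-\nu/(\tau-r)}$.

*Proof.* Assume (4), and let $e_\omega(x)=e^{i\omega\cdot x}$. After multiplication by a smooth cutoff that equals one near $\Omega$, the functions $(u\cdot x)^j$ with $j\le r$ have bounded norm in $\mathcal H$. Lemma 3, squared and summed over the rows, therefore gives
$$
\|Te_\omega\|\le C(1+|\omega|)^r. \tag{8}
$$

Take a nonzero real $\psi\in C_c^\infty$ with $|\hat\psi(\xi)|\le C|\xi|^{2\tau}$. A high power of the Laplacian applied to a bump function will do. For small $h$ and $y\in\mathbb R^d$, define
$$
\psi_y(x)=h^{-d}\psi((x-y)/h),\qquad g_y=\int\psi_y(x)k_x\,dx.
$$
Then $\|g_y\|^2=\int\hat k(\omega)|\hat\psi(h\omega)|^2d\omega\ge ch^{2\nu}$. Plancherel's theorem in $y$, followed by (8), gives
$$
\int\|Tg_y\|^2dy=(2\pi)^d\int\hat k(\omega)^2|\hat\psi(h\omega)|^2\|Te_\omega\|^2d\omega\le Ch^{2\nu+2(\tau-r)}.
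$$

For $y\in\frac12\Omega$ and small $h$, the function $\psi_y$ is supported in $\Omega$. Also, $\|(I-A)g\|^2\ge\|g\|^2-2\kappa\|Tg\|^2$ by (4). Young's convolution inequality and (2) now yield
$$
\|\psi\|_{L^1}^2\operatorname{err}\ge\int_{\frac12\Omega}\|(I-A)g_y\|^2dy\ge h^{2\nu}\big(c-C\kappa h^{2(\tau-r)}\big).
$$
Choose $h$ to be a small constant multiple of $\kappa^{-1/(2(\tau-r))}$. ∎

**Proposition 7.** For $\kappa\ge2$ there is a scheme with $\operatorname{cond}(\mathsf S)\le\kappa$ and $\operatorname{var}\le C\kappa^{-\nu/(\tau-r)}$. If $2r<d$, one can take $\mathsf N=\eta\mathsf I$.

*Proof.* See Section A.3. ∎

## 6 Results

### 6.1 Gaussian kernel

**Theorem 1.** Consider the Gaussian kernel in the setting of Section 3, with rows in $\mathcal V_p$ or $\mathcal G_p$.

1. As $\kappa\,r!\to\infty$, $E(\kappa)\ge(\kappa\,r!)^{-1-o(1)}$.
2. If in addition $\kappa\ge2^r$, then $E(\kappa)=(\kappa\,r!)^{-1+o(1)}$. This rate is attained with $\mathsf N=0$.
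3. Let $d\ge2$ and $0<\epsilon<1$. There is $\theta<1$ such that $E(\kappa)\ge(\kappa\,r!)^{-\theta}$ whenever $r$ is large and $1\le\kappa\le2^{(1-\epsilon)r}$.
4. If $d\ge2$, $r\to\infty$, and $1<\kappa\le e^{o(r)}$, then
$$
(r!)^{-2/3-o(1)}\le E(\kappa)\le(r!)^{-1/2+o(1)}.
$$

*Proof.* Part 1 is Proposition 1.

For part 2, let $C_0>1$ be a constant for which Proposition 4 holds. Suppose first that $\kappa\ge C_0^{r+1}$. Take the largest $m\ge r$ with $C_0^{m+1}m!/r!\le\kappa$. Maximality gives $\operatorname{var}\le C^{m+1}/(\kappa\,r!)$. Since $m!\le\kappa\,r!$, we have $m=o(\log(\kappa\,r!))$, as required.

If instead $2^r\le\kappa<C_0^{r+1}$, then $r\to\infty$ and $\kappa=(r!)^{o(1)}$. Apply the first case of Proposition 4 with $m=r-\lceil(4d+1)\log_2(r+1)\rceil-1$. The condition number is at most $2^r$, and $\operatorname{var}\le(r!)^{-1+o(1)}$.

Part 3 follows from Proposition 2, because $B(\theta)\to\log2$ as $\theta\to1$. Part 4 follows from Proposition 5 and from Proposition 2 with $\theta\downarrow\frac23$. ∎

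**Corollary 1.** Fix $\delta>0$. As $\kappa\to\infty$, the least $p$ for which rows in $\mathcal G_p$ give $E(\kappa)\le\kappa^{-1-\delta}$ is
$$
p=\Big(\frac\delta2+o(1)\Big)\frac{\log\kappa}{\log\log\kappa}.
$$
For $\mathcal V_p$ it is asymptotically twice as large.

*Proof.* If $r\sim\delta'\log\kappa/\log\log\kappa$, then $r!=\kappa^{\delta'+o(1)}$ and $2^r\le\kappa$ for large $\kappa$. Apply part 2 of Theorem 1 with $\delta'$ on either side of $\delta$, noting that $E$ is nonincreasing in $p$. ∎

By Proposition 3 and part 1, the method of [1] has the optimal exponent among all schemes with $p=o(\log\kappa/\log\log\kappa)$. No choice of points or regularizer changes this.

### 6.2 Matérn kernels

Propositions 6 and 7 give the second theorem.

**Theorem 2.** Consider a Matérn kernel with $\nu>1$ in the setting of Section 3. Let the rows lie in $\mathcal V_p$, $\mathcal G_p$, or $\mathcal E_s$, with order $r<\nu+d/2$. For all $\kappa\ge2$,
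$$
c\,\kappa^{-2\nu/(2\nu+d-2r)}\le E(\kappa)\le C\,\kappa^{-2\nu/(2\nu+d-2r)}.
$$
If $2r<d$, this rate is attained with a scalar nugget.

In particular, driving the error to zero at a fixed condition number requires at least $(2\nu+d+2)/4$ points per row. The following table lists the optimal exponent of $1/\kappa$ for the Matérn $\frac52$ kernel with $d=10$.

| Nonzero entries per row | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Values only | 1/3 | 5/13 | 5/11 | 5/9 | 5/7 |
| Values and gradients | 5/13 | 5/11 | 5/9 | 1 | 5 |

## 7 Conclusions

The value of going beyond a diagonal preconditioner depends on the kernel. For the Gaussian kernel, no bounded number of points per row improves the exponent attained by the method of [1]. For Matérn kernels with $r<\nu+d/2$, every additional nonzero entry improves it.

The constructions show that the lower bounds are sharp in the stated ranges, but they are not floating-point algorithms. They select their own points and use closely spaced stencils, so forming $\mathsf F\mathsf K_\nabla\mathsf F^\top$ directly would involve cancellation. The regularizers in Proposition 5, and in Proposition 7 when $2r\ge d$, may be dense.

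Fitted hyperparameters and Matérn orders $r\ge\nu+d/2$ have not been treated. For the Gaussian kernel with $d\ge2$, the exact exponent below the threshold $\kappa=2^r$ remains open. At a fixed condition number $\kappa>1$, the exponent of $1/r!$ lies between $\frac12$ and $\frac23$.

## Appendix A Proofs

### A.1 Proof for Lemma 2

Let $n$ be large. Put $\delta=m^{-1/4}$ and $n_s=\lceil n/\sqrt{\log n}\rceil$. We use the submultiplicative norm
$$
|g|_*=\sum|c_\alpha|m^{|\alpha|/2},
$$
which satisfies $\|g\|\le|g|_*$ on $\mathcal P_m$.

*Grouping the points.* Repeatedly remove a triple $P,P',P''$ for which the lines $PP'$ and $PP''$ meet at an angle of at least $\delta$. Suppose that this stops after $t$ triples, leaving $n'=n-3t$ points. Any two lines through pairs of the remaining points meet at an angle less than $2\delta$. Rotate the plane so that all these lines have slope at most $\tan2\delta$ in absolute value. The rotation preserves $\|\cdot\|$ and multiplies $z^m$ by a constant of modulus one.

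*Splitting one monomial.* We use three kinds of *targets*, each with a corresponding kind of *block*.

- For a single point, a block is $x_1$ or $x_2$. It agrees on the target with a bounded constant.
- For a pair of remaining points, a block is $x_2$. It agrees on the target with $a_1x_1+a_0$, where $|a_1|\le C\delta$ and $|a_0|\le C$.
- For a removed triple, a block is any quadratic monomial. Its difference quotients along $PP'$ and $PP''$ are bounded. It therefore agrees on the target with an affine function whose coefficients are at most $C/\delta$.

In each case the block $\pi$ splits as $v+w$ without an increase in degree. The part $v$ vanishes on the target, and
$$
|w|_*\le\epsilon|\pi|_*,\qquad |v|_*\le2|\pi|_*,\qquad \epsilon=Cm^{-1/4}\le1.
$$

*Splitting a product.* Take $l$ targets of one kind and $l+n_s\le m$ corresponding blocks, with product $\pi$. Process the blocks in order, splitting each with respect to the first target that is not yet covered. In the branch that takes the vanishing part, mark that target as covered. Stop a branch when all targets are covered.

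This expands $\pi$ into at most $2^m$ terms. Each term either vanishes on all the targets or contains more than $n_s$ small parts. Hence $\pi=v+w$, where $v$ vanishes on all the targets and
$$
|w|_*\le4^m\epsilon^{n_s}|\pi|_*. \tag{9}
$$
Since $\epsilon^{n_s}=\exp(-(\frac14+o(1))n\sqrt{\log n})$, we also have $|v|_*\le2|\pi|_*$.

*Counting the factors.* Let $b_0=n-m+5n_s$, and consider $x_1^{m-b}x_2^b$ with $b\ge b_0$. Divide the remaining points into $j=\min(b-n_s,\lfloor n'/2\rfloor)$ pairs and $n'-2j$ single points.

The pairs need $j+n_s\le b$ factors $x_2$. The triples need $2(t+n_s)$ factors of either type, and the single points need $n'-2j+n_s$. The total is $2t+n'-j+4n_s$.

- If $j=b-n_s$, the total is $n-t-b+5n_s\le m$.
- Otherwise it is at most $\frac23n+1+4n_s\le m$, because $\theta>\frac23$.

The monomial can thus be written as $\pi_0\pi_1\pi_2\pi_3$, where $\pi_0$ holds the unused factors and each other $\pi_i=v_i+w_i$ satisfies (9). The product $v_1v_2v_3$ vanishes at all $n$ points. At those points the monomial therefore equals
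$$
\pi_0\,(w_1\pi_2\pi_3+v_1w_2\pi_3+v_1v_2w_3).
$$
This polynomial has degree at most $m$. Its norm is at most $7\cdot4^m\epsilon^{n_s}m^{m/2}\le C^m\epsilon^{n_s}\sqrt{m!}$.

*The interpolant.* Expand $z^m=\sum_b\binom mbi^bx_1^{m-b}x_2^b$. Obtain $q$ by making the replacement above in every term with $b\ge b_0$. The replaced terms have total norm at most $2^mC^m\epsilon^{n_s}\sqrt{m!}\le\sqrt{m!}$. The other terms have squared norm
$$
m!\sum_{b<b_0}\binom mb\le m!\,e^{m\operatorname{Ent}(b_0/m)},
$$
since $b_0/m\to1/\theta-1<\frac12$. Dividing by $\|z^m\|^2=2^m\,m!$ proves the lemma. ∎

### A.2 Proof for Proposition 4

A space of continuous functions of dimension $D$ on a compact set has *Fekete points*. These are $D$ points that maximize the absolute interpolation determinant. By Cramer's rule, the supremum of any function in the space is at most $D$ times its largest absolute value at these points.

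For $j\le r$ and a unit vector $u$, the functional $g\mapsto\frac{d^j}{dt^j}g(tu)$ at an interior point of $\Omega$ is a norm limit of admissible rows. Indeed, one can use scaled divided differences on $j+1$ coalescing nodes, which are simple for $\mathcal V_p$ and at most double for $\mathcal G_p$. We may therefore use these derivatives as rows.

*The case $m\le r$.* We first need a classical complexification estimate. Let $h$ be real and homogeneous of degree $j$, and let $M=\max_{|u|=1}|h(u)|$. Write $\zeta\in\mathbb C^d$ as $e^{i\phi}(a+ib)$ with real $a\perp b$. In orthonormal coordinates on a plane containing $a$ and $b$,
$$
h=\sum_{l=0}^jc_l(x_1+ix_2)^l(x_1-ix_2)^{j-l}.
$$
The $c_l$ are Fourier coefficients of $h$ on the unit circle, so $|c_l|\le M$. Evaluation at $(|a|,i|b|)$ gives $|h(\zeta)|\le(j+1)(\sqrt2|\zeta|)^jM$. This bound is immediate if $d=1$. By (7) and $\mathbb E|\zeta|^{2j}\le(j+1)^{d-1}j!$,
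$$
\|h\|^2\le(j+1)^{d+1}\,2^j\,j!\,M^2. \tag{10}
$$

For each $j\le m$, use the rows $\sqrt{j!}\,g_j(u)$, where $u$ runs over Fekete points for the homogeneous polynomials of degree $j$ on the sphere. There are $\dim\mathcal P_m\le(m+1)^d$ rows, each of norm one. Thus $\|T\|^2\le(m+1)^d$.

By (10), $T$ is bijective on $\mathcal P_m$, where $\|g\|^2\le(m+1)^{3d+1}2^m\|Tg\|^2$. This gives the bound on the condition number, with the factor $2$ covering the approximation of the rows. The kernel of $T$ is $\mathcal P_m^\perp$, so (3) and (5) bound the variance.

*The case $m\ge r$.* Keep the preceding rows for $j<r$. Fix $\rho\le1$ such that the ball of radius $2\rho$ lies in $\Omega$. For $|u|=1$ and $|t|\le\rho$, define
$$
L_{u,t}(g)=\frac1{r!}\frac{d^r}{dt^r}g(tu)=\sum_{j\ge r}\binom jr g_j(u)\,t^{j-r}.
$$
As $g$ ranges over $\mathcal P_m$, these functions of $(u,t)$ form a space of dimension $\dim\mathcal P_m-\dim\mathcal P_{r-1}$. Add the rows $\sqrt{r!}\,L_{u,t}$ at a set $\mathcal Z$ of its Fekete points. There are again $\dim\mathcal P_m$ rows in total.

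The bound $|g_j(u)|\le\|g\|/\sqrt{j!}$ gives
$$
|L_{u,t}(g)|\le\frac{C^{r+1}\|g\|}{\sqrt{r!}},\qquad |L_{u,t}(g_{>m})|\le\frac{C^{m+1}\|g\|}{\sqrt{m!}}. \tag{11}
$$
In particular, $\|T\|\le C^{m+1}$. For $g\in\mathcal P_m$, use the Fekete property and apply (6) first in $t$ and then in $u$. This yields
$$
|g_{\ge r}|_1\le C^{m+1}\max_{\mathcal Z}|L_{u,t}(g)|. \tag{12}
$$
Together with (10) for the lower degrees, (12) gives $\|g\|\le C^{m+1}\sqrt{m!/r!}\,\|Tg\|$ on $\mathcal P_m$. Hence $T$ has a right inverse with this norm bound, and $\operatorname{cond}(TT^*)\le C^{m+1}m!/r!$.

Finally, suppose that $\|g\|\le1$ and $Tg=0$. Then $g_{<r}=0$, and $L_{u,t}(g_{\le m})=-L_{u,t}(g_{>m})$ on $\mathcal Z$. By (11) and (12), $|g_{\le m}|_1\le C^{m+1}/\sqrt{m!}$. Equations (3), (5), and (6) give the bound on the variance. ∎

### A.3 Proof for Proposition 7

The three lemmas below construct the rows, an approximation space, and the regularizer.

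**Lemma 4.** For every $\epsilon>0$ there are finitely many rows in the given class such that $\|T\|\le1$ and
$$
\|f\|_{H^r(\Omega)}^2\le C\|Tf\|^2+\epsilon\|f\|^2\qquad(f\in\mathcal H).
$$
The constant $C$ does not depend on $\epsilon$.

*Proof.* Each class contains a stencil $L$ on $[0,1]$ that annihilates polynomials of degree less than $r$ and has $L(t^r)=r!$. For $\mathcal V_p$ and $\mathcal G_p$, use a divided difference with simple or double nodes. For $\mathcal E_1$ and $\mathcal E_2$, use $\varphi'(0)$ and $\varphi'(1)-\varphi'(0)$. For $\mathcal E_s$ with $s\ge3$, use a multiple of
$$
\varphi(1)-\varphi(0)-\sum_{l=1}^{s-2}w_l\,\varphi'(\xi_l),
$$
where $w_l$ and $\xi_l$ are the Gauss–Legendre weights and nodes. This vanishes through degree $2s-4$, but not in degree $2s-3$.

Let $D_{i,\varrho}f(x)$ be $\varrho^{-r}L$ applied to $t\mapsto f(x+\varrho te_i)$. Its Fourier multiplier is bounded by $C|\omega|^r$. As $\varrho\to0$, the multiplier converges locally uniformly to that of $\partial_i^r$. Since $r<\tau$, we have $D_{i,\varrho}\to\partial_i^r$ in operator norm from $\mathcal H$ to $L^2(\mathbb R^d)$.

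The operator $\partial_i^r:\mathcal H\to L^2(\Omega)$ is compact. Removing the boundary strip in which the stencil leaves $\Omega$ therefore changes it by $o(1)$ in norm. For fixed $\varrho$, the functional $f\mapsto D_{i,\varrho}f(x)$ is norm continuous in $x$, so integrals of its square can be replaced by Riemann sums. It follows that the bounded quadratic form
$$
G(f)=\|f\|_{L^2(\Omega)}^2+\sum_{i=1}^d\|\partial_i^rf\|_{L^2(\Omega)}^2
$$
is a norm limit of forms $\|Tf\|^2$ with admissible rows.

The Aronszajn–Smith inequality [15] states that $\|f\|^2_{H^r(\Omega)}\le CG(f)$ for $f\in H^r(\Omega)$ on a bounded Lipschitz domain. Rescaling $T$ by a constant completes the proof. ∎

Let $1/h$ be a positive integer, and divide $\Omega$ into $h^{-d}$ congruent boxes. Fix an integer $q\ge\tau$. Let $P_h$ be the $L^2(\Omega)$ projector onto the piecewise polynomials of degree at most $q$. Write $(P_hf)(x)=\int f\rho_x$, where $\rho_x$ is supported on a box containing $x$ and $|\rho_x|\le Ch^{-d}$. Set $V=J^*(\operatorname{ran}P_h)$, and let $\Pi_V$ be the orthogonal projector onto $V$.

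**Lemma 5.** For $x\in\Omega$ and $f\in\mathcal H$,
$$
\|k_x-J^*\rho_x\|\le Ch^\nu,\qquad \|\Pi_Vf\|\le Ch^{r-\tau}\|f\|_{H^r(\Omega)}.
$$

*Proof.* Polynomial reproduction gives $|e_\omega(x)-(P_he_\omega)(x)|\le C\min(1,h|\omega|)^{q+1}$. Squaring and integrating against $\hat k$ proves the first bound.

For the second, note that $\|\Pi_Vf\|=\min\{\|g\|:P_hg=P_hf\}$. Extend $f|_\Omega$ boundedly to $H^r(\mathbb R^d)$, and let $g'$ be the part of the extension with frequencies $|\omega|\le1/h$. Then
$$
\|g'\|\le Ch^{r-\tau}\|f\|_{H^r(\Omega)},\qquad \|f-g'\|_{L^2(\Omega)}\le Ch^r\|f\|_{H^r(\Omega)}.
$$
On each box, multiply a rescaled nonnegative smooth bump by a polynomial of degree at most $q$. Choose these polynomials so that the sum $g''$ satisfies $P_hg''=P_h(f-g')$. Scaling gives $\|g''\|_{H^j}\le Ch^{-j}\|f-g'\|_{L^2(\Omega)}$ for $j=0$ and $j=q$. By interpolation, the same holds for $j=\tau$. Take $g=g'+g''$. ∎

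**Lemma 6.** Suppose that $\|T\|\le1$, $M\ge1$, $0<\delta\le\frac12$, and
$$
\|\Pi_Vf\|^2\le M^2\|Tf\|^2+\delta^2\|f\|^2\qquad(f\in\mathcal H).
$$
Then some orthogonal projector $\mathsf N$ gives $\operatorname{cond}(\mathsf S)\le18M^2$ and $\sigma(x)\le\operatorname{dist}(k_x,V)+\delta$.

*Proof.* As in Douglas's factorization lemma [16], extend the contraction $(MTf,\delta f)\mapsto\Pi_Vf$ to the whole product space. This gives $\Pi_V=UT+Z$ with $\|U\|\le M$ and $\|Z\|\le\delta$. Let $W=U^*V$, and let $\mathsf N$ project onto $W^\perp$.

For $v\in V$ and $w=U^*v$ we have $T^*w=v-Z^*v$. Hence $\|T^*w\|\ge\frac12\|v\|\ge|w|/(2M)$. If $y=w+w'$ with $w'\in W^\perp$, then
$$
y^\top\mathsf Sy=\|T^*y\|^2+|w'|^2\ge\max\big(\tfrac12\|T^*w\|^2,\ |w'|^2\big).
$$
Thus $|y|^2\le9M^2\,y^\top\mathsf Sy$, while $\|\mathsf S\|\le2$. To bound $\sigma(x)$, insert $w=U^*\Pi_Vk_x$ in (1) and use $\|k_x\|=1$. ∎

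We now combine the lemmas. For bounded $\kappa$, the trivial estimate $\sigma^2\le1$ suffices. For large $\kappa$, take $h\asymp\kappa^{-1/(2(\tau-r))}$. With $\epsilon$ sufficiently small, Lemmas 4 and 5 give the hypothesis of Lemma 6 with $M=Ch^{r-\tau}$ and $\delta=h^\nu$. The constant in $h$ can be chosen so that $18M^2\le\kappa$. Then
$$
\sigma^2(x)\le Ch^{2\nu}\le C\kappa^{-\nu/(\tau-r)}.
$$

If $2r<d$, take instead $\mathsf N=\eta\mathsf I$ with $\eta=1/(\kappa-1)$, and use Lemma 4 with $\epsilon=\eta$. Then $\operatorname{cond}(\mathsf S)\le\kappa$. Every $f$ admitted in (3) has $\|f\|\le1$ and $\|f\|_{H^r(\Omega)}\le C\sqrt\eta\le Ch^{\tau-r}$.

Hölder's inequality and the Sobolev embedding $H^r(\Omega)\subset L^{2d/(d-2r)}(\Omega)$ give
$$
\Big|\int f\rho_x\Big|\le Ch^{r-d/2}\|f\|_{H^r(\Omega)}\le Ch^\nu.
$$
The first bound of Lemma 5 now gives $|f(x)|\le Ch^\nu$, which completes the proof. ∎
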